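# Sign Changes in Exterior Point Algorithms for Nearest Points in Simplicial Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Sultan and Murty noticed that in their exterior penalty algorithm a coordinate which has become positive tends to stay positive. We ask how far this rule holds. On the exterior path it holds for every given point exactly when no two generators of the cone make an acute angle.

On random cones it fails for almost all coordinates. Let the generator matrix and the given point have independent entries with symmetric log-concave laws, such as the uniform law, and let the penalty have any fixed order $r\ge2$. In dimension $n$ the path makes $(1+o(1))\,n\log n/(2\pi)$ sign changes, in mean and in probability. The expected number of coordinates obeying the rule is $n^{13/16+o(1)}$. For $r=2$ and a polynomial range of the penalty parameter, we also find the limiting proportion of positive coordinates lost in one Newton step. With the original parameter settings it is about 27 per cent.

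**Key words:** Exterior path, nearest point problems, Newton step, random matrices, persistence exponent.

## 1 Introduction

Let $Q$ be a nonsingular matrix of order $n$, and let $q\in\mathbf R^n$. To find the point of $\mathrm{Pos}(Q)=\{Q\lambda:\lambda\ge0\}$ nearest to $q$, Al-Sultan and Murty [1] use the composite function

$$f_r(\lambda,\mu)=\|q-Q\lambda\|^2+\frac1\mu\sum_j(\lambda_j^-)^r,\qquad \lambda_j^-=\max\{0,-\lambda_j\}.$$

Its minimizers $\lambda(\mu)$, $\mu>0$, form the *exterior path*. Their algorithm starts at $Q^{-1}q$ and takes one Newton step after each reduction of $\mu$ (see also [3]). On problems with uniformly distributed entries they found that positive coordinates seldom became negative again, and they suggested this as a reason for the speed of the method.

Call coordinate $j$ *persistent* if $\lambda_j(\mu)>0$ implies $\lambda_j(\mu')>0$ for all $\mu'<\mu$. Let $N_j$ be the number of sign changes of $\lambda_j(\mu)$ on $(0,\infty)$. We ask how many coordinates are persistent, and how large $N_j$ is. Theorem 1 treats a fixed cone, and Theorems 4 and 5 treat random cones. Theorem 3 concerns the Newton iterates for $r=2$.

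We know of no earlier estimates of these quantities. The nearest work is on piecewise linear regularization paths. These can have exponentially many pieces [10, 14], and the Lasso path has polynomially many after a Gaussian perturbation [13, 17]. Precise asymptotics are known for penalized regression and for iterations built on it, under macroscopic regularization [4, 11]. They do not reach our problem, because almost all the sign changes occur where the curvature of the composite function is a negative power of $n$.

Our main tool is a description of the nonlinear path over the whole of this degenerate range (Theorem 2). There every relevant vector is nearly annihilated by $Q$, and so has nearly Gaussian coordinates. On such vectors the one-sided penalty acts like a power of the Euclidean norm. Each coordinate then behaves like the Gaussian power series from the theory of random polynomials [7, 8, 9].

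We write $Q_{.j}$ and $Q_{i.}$ for columns and rows, and $\|\cdot\|$ for the Euclidean or operator norm. Gradients are column vectors. The letters $Z,Z'$ denote independent standard normal variables, and $\gamma$ denotes a standard normal vector. The real number $r\ge2$ is fixed, and

$$\kappa=E(Z^-)^r,\qquad \beta=2/(r+2),\qquad \ell=\log n .$$

## 2 The Exterior Path When the Cone Is Fixed

For an $n\times m$ matrix $A$ of rank $m$, write the composite function as

$$F_t(y)=\|q-Ay\|^2+tP(y),\qquad P(y)=\frac1{\kappa m}\sum_i(\sqrt m\,y_i^-)^r,\qquad t=\frac{\kappa m^{1-r/2}}{\mu}.$$

Let $y(t)$ be its minimizer and let $w(t)=q-Ay(t)$. Stationarity and comparison with $y=0$ give

$$2A^Tw=t\nabla P(y),\qquad tP(y)\le\|q\|^2,\qquad \|Ay\|\le2\|q\|. \tag{1}$$

### Deleting a Generator

In the rest of this section $A$ is $Q$ with column $j$ deleted.

**Lemma 1:** $\lambda_j(\mu)$ has the sign of $Q_{.j}^Tw(t)$.

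**Proof:** Extend $y(t)$ by a zero in position $j$. At this point all partial derivatives of $f_r$ vanish except possibly the $j$th, which is $-2Q_{.j}^Tw$. If that is zero, the point is $\lambda(\mu)$. Otherwise $f_r$ is strictly smaller at $\lambda(\mu)$, and convexity gives $-2(Q_{.j}^Tw)\lambda_j(\mu)<0$. ∎

**Theorem 1:** All coordinates are persistent for every $q$ if and only if $Q_{.i}^TQ_{.j}\le0$ for all $i\ne j$.

**Proof:** Suppose $M=Q^TQ$ has nonpositive off-diagonal entries. The path satisfies $M\lambda-Q^Tq=\frac r{2\mu}(\lambda^-)^{r-1}$ componentwise. Let $\mu'<\mu$ and $d=\lambda(\mu)-\lambda(\mu')$. Then $(Md)_i\le0$ whenever $d_i>0$. So $0\ge(d^+)^TMd\ge(d^+)^TMd^+$, and $d\le0$.

Conversely, let $j$ be persistent for every $q$. Adding to $q$ a vector orthogonal to the range of $A$ leaves $y(t)$ unchanged and adds an arbitrary constant to $Q_{.j}^Tw(t)$. By Lemma 1, $Q_{.j}^TAy(t)$ must therefore be nonincreasing in $t$, for every $q$.

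Choose $q$ with $A^Tq=-c$, where $c>0$. Then $y(t)\to0$ as $t\to\infty$, so $Q_{.j}^TAy(t)\ge0$. Stationarity gives $y_i(t)\sim-(2\mu c_i/r)^{1/(r-1)}$. Hence $\sum_i(Q_{.j}^TA_{.i})c_i^{1/(r-1)}\le0$ for every $c>0$, and each $Q_{.j}^TA_{.i}\le0$. ∎

### The Residual Curve

Assume that $q$ is not in the range of $A$. Put

$$e=w/\|w\|,\qquad \omega=\log\|w\|,\qquad \zeta_i=(\kappa m)^{-1/2}(\sqrt m\,y_i^-)^{r/2}.$$

By strong convexity these are locally Lipschitz functions of $\tau=\log t$. A dot denotes $d/d\tau$.

**Lemma 2:** If $t<t'$, then $w(t)^Tw(t')\ge\|w(t)\|^2>0$. For almost every $\tau$,

$$\|\dot e\|^2=\dot\omega-\dot\omega^2-\frac{2(r-1)}r\,\frac{t\|\dot\zeta\|^2}{\|w\|^2}. \tag{2}$$

In particular, $\|\dot e\|\le\min\{1/2,\sqrt{\dot\omega}\}$.

**Proof:** Let primes denote values at $t'$. Adding $F_t(y)\le F_t(y')$ and $F_{t'}(y')\le F_{t'}(y)$ gives $P(y')\le P(y)$. By (1) and convexity,

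$$w^T(w'-w)=\tfrac t2\nabla P(y)^T(y-y')\ge\tfrac t2\,(P(y)-P(y'))\ge0.$$

Next differentiate the equation in (1), multiply by $-\dot y^T/2$, and use $\dot w=-A\dot y$. This gives

$$\|\dot w\|^2=w^T\dot w-\tfrac t2\,\dot y^T\tfrac d{d\tau}\nabla P(y)=w^T\dot w-\tfrac{2(r-1)}r\,t\|\dot\zeta\|^2 .$$

Since $\|\dot w\|^2/\|w\|^2=\|\dot e\|^2+\dot\omega^2$, we obtain (2). ∎

Let $y^0$ be the least squares solution, $w^0$ its residual, and $s_{\min}$ the least singular value of $A$. Put

$$\Gamma=n+\|q\|+\|A\|+1/s_{\min}+1/\|w^0\|.$$

**Lemma 3:** For some $C_0=C_0(r)$, the part of the curve $e$ with $|\tau|\ge C_0\log\Gamma$ has length at most $1/n$. The whole curve has length $O(\log\Gamma)$.

**Proof:** From $\|w^0\|^2\le\|w\|^2\le\|w^0\|^2+tP(y^0)$, the function $\omega$ increases by at most $\Gamma^Ct$ on $(0,t]$. For $t'>t$,

$$\|w(t')\|\le\|q-Ay(t)^+\|\le\|w(t)\|+\|A\|\,\|y(t)^-\|,$$

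and $\|y^-\|\le(\kappa P(y))^{1/r}$. So by (1), $\omega$ increases by at most $\Gamma^Ct^{-1/r}$ on $[t,\infty)$.

On a unit interval of $\tau$, the length of $e$ is at most the square root of the increase of $\omega$. Summing two geometric series proves the first claim. The second follows from $\|\dot e\|\le1/2$. ∎

## 3 The Exterior Path When the Cone Is Random

### The Model and Four Known Results

Throughout this section $Q$ and $q$ are independent. The entries of $\sqrt n\,Q$ are independent copies of a fixed random variable with a symmetric log-concave density and variance 1. The same holds for $\sqrt n\,q$, possibly with another law. Changing the variances only rescales $\lambda$ and $\mu$.

Constants $C,c>0$ depend on $r$ and the two laws. "With high probability" means with probability $1-O(n^{-2})$. With high probability $\|q\|^2=1+O(n^{-1/3})$ and $\|q\|_\infty\le\ell^2/\sqrt n$, and we assume these bounds below. We quote four results.

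**(A)** (See [6, 12].) Let $g$ have independent entries with one of our two laws. Its orthogonal projections of dimension one or two have log-concave densities bounded by $Ce^{-c\|x\|}$. If a sequence of them converges weakly to the standard normal law, then the densities converge pointwise.

**(B)** ([15], Theorem II and its quantitative form in Section 9.) There is $c_0>0$ with the following property. Let $A$ be an $n'\times m$ submatrix of $Q$ with $n-1\le m\le n'\le n$, and let $\mathbf T$ be a fixed nonempty closed set of unit vectors. With high probability,

$$\sqrt n\,\min_{y\in\mathbf T}\|Ay\|\ \ge\ \sqrt{n'}-E\max_{y\in\mathbf T}\gamma^Ty-Cn^{1/2-c_0}.$$

**(C)** (The isotropic local law, [5], Theorem 3.1 with $z=0$.) Let $A=Q$, $R_\eta=(AA^T+\eta^2I)^{-1}$ and $\phi(\eta)=(\sqrt{4+\eta^2}-\eta)/2$. Fix $\delta,\theta>0$ and let $n^{-1+\delta}\le\eta\le1$. For unit vectors $u,v,x$ independent of $A$,

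$$|\eta\,u^TR_\eta v-\phi(\eta)u^Tv|+|u^TR_\eta Ax|\le n^\theta(n\eta)^{-1/2},$$

except with probability smaller than any power of $n$.

The matrices $i\eta R_\eta$ and $R_\eta A$ are blocks of the resolvent $G$ of $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ at $i\eta$. Deleting an index $k$ replaces $G$ by $G-G_{.k}G_{k.}/G_{kk}$, and the same law gives $|G_{kk}|\ge1/2$. So (C) also holds when $A$ is $Q$ with one column deleted.

**(D)** ([9], Section 3.1; see also [16].) Let $Y$ be the centered stationary Gaussian process with covariance $\operatorname{sech}(x/2)$. Put $p_T(u)=\Pr(Y>u\text{ on }[0,T])$. Then $p_T(0)\asymp e^{-3T/16}$ for $T\ge0$.

In [9] this is stated for the series $\sum_k\gamma_k\xi^k$. Normalizing the series and putting $\xi=\tanh(x/2)$ gives $Y$.

### An Approximation to the Path

Fix a sufficiently small $\delta>0$. Let $\epsilon_n$ stand for any quantity that is $O(n^{-c'})$, where $c'>0$ may also depend on $\delta$. Call $y\ne0$ *almost null* if $\|Ay\|\le n^{-\delta/3}\|y\|$. Let $D(y)$ be the Wasserstein-1 distance between $N(0,1)$ and the empirical law of the numbers $\sqrt m\,y_i$.

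**Lemma 4:** Let $A$ be as in (B), and let $a=n^{-\delta/4}$. With high probability, $D(y)\le3\sqrt a$ for every unit vector $y$ with $\|Ay\|\le a$.

**Proof:** The function $D$ is 1-Lipschitz. For $u=\gamma/\|\gamma\|$ we have $ED(u)\le Cn^{-1/2}$, by the usual bound for the empirical law of a normal sample.

Let $\mathbf T$ consist of the unit vectors with $D\ge3\sqrt a$. For $y\in\mathbf T$ we have $\|y-u\|\ge3\sqrt a-D(u)$, and hence $u^Ty\le1-\frac92a+3\sqrt a\,D(u)$. Since $u$ and $\|\gamma\|$ are independent, $E\max_{\mathbf T}\gamma^Ty\le\sqrt m(1-4a)$. As $\delta/4<c_0$, (B) gives $\min_{\mathbf T}\|Ay\|>a$. ∎

We shall use the following consequence, valid on the events of Lemma 4.

> $(*)$ If a sequence of pairs $y,y'$ of almost null vectors has Gram matrices tending to $\Sigma$, then the empirical law of $(\sqrt m\,y_i,\sqrt m\,y_i')$ tends to $N(0,\Sigma)$.

Indeed, each fixed linear combination of $y,y'$ either tends to zero in norm or is covered by Lemma 4 after normalization. The Cramér–Wold theorem then applies.

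Now let $A$ be $Q$, or $Q$ with one column deleted. Define $\eta$ by

$$t=(\eta/r)(2\eta)^{r/2},\qquad\text{so that}\quad \log\eta=\beta\tau+\text{constant}.$$

The *window* is the range $n^{-1+\delta}\le\eta\le n^{-\delta}$. The quadratic function $H_\eta(y)=\|q-Ay\|^2+\eta^2\|y\|^2$ has minimizer $\bar y=A^TR_\eta q$, with residual $\bar w=\eta^2R_\eta q$.

**Lemma 5:** For given $\eta,\eta'$ in the window, with high probability,

$$\min H_\eta=(1+\epsilon_n)\eta,\qquad \bar w^T\bar w'=(1+\epsilon_n)\frac{\eta\eta'}{\eta+\eta'},\qquad \bar y^T\bar y'=\frac{1+\epsilon_n}{\eta+\eta'}. \tag{3}$$

Also, for any fixed $\theta>0$, with high probability the unit vectors along $\bar y$ and $\bar w$ have maximum norm at most $n^{\theta}/\sqrt m$.

**Proof:** By (C), $q^TR_\eta q=\eta^{-1}(1+O(n^{-\delta/3}))$. Since $\min H_\eta=\eta^2q^TR_\eta q$, the first formula follows.

Let $\eta\le\eta'$. If $\eta'/\eta\ge1+n^{-\delta/6}$, the identity $R_\eta-R_{\eta'}=(\eta'^2-\eta^2)R_\eta R_{\eta'}$ gives

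$$q^TR_\eta R_{\eta'}q=\frac{1+\epsilon_n}{\eta\eta'(\eta+\eta')}.$$

The left side decreases in each argument. So the formula extends to closer pairs, by dividing $\eta$ or multiplying $\eta'$ by $1+n^{-\delta/6}$. This gives the second formula in (3). The third follows from $\bar y^T\bar y'=q^TR_{\eta'}q-\eta^2q^TR_\eta R_{\eta'}q$.

For the maximum norms, apply (C) to $q/\|q\|$ and the coordinate vectors. ∎

**Lemma 6:** Let $\eta$ be in the window, and assume the conclusions of Lemmas 4 and 5. Let $\Pi\ge0$ be a function with $\Pi(0)=0$. Suppose that for some $\epsilon\in[0,1/2]$,

$$\Pi(\bar y)\le(1+\epsilon)\|\bar y\|^r,\qquad \Pi(x)\ge(1-\epsilon)\|x\|^r\ \text{ for all almost null }x.$$

If $y$ minimizes $\|q-Ay\|^2+t\Pi(y)$ and $w=q-Ay$, then

$$\|w-\bar w\|^2+\eta^2\|y-\bar y\|^2\le(C\epsilon+\epsilon_n)\eta .$$

**Proof:** Comparison with $\bar y$ and (3) give

$$\|w\|^2+t\Pi(y)\le(\tfrac12+\tfrac1r+C\epsilon+\epsilon_n)\eta. \tag{4}$$

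Inequality (4) remains true with $\|y\|^r$ in place of $\Pi(y)$. If $y$ is almost null, this follows from the hypothesis. Otherwise $\|Ay\|\le2\|q\|\le4$ gives $\|y\|\le4n^{\delta/3}$, and then $t\|y\|^r\le\epsilon_n\eta$.

The tangent to the convex function $z\mapsto tz^{r/2}$ at $z=1/(2\eta)$ gives

$$t\|y\|^r\ge\eta/r+\eta^2\|y\|^2-\eta/2.$$

Hence $H_\eta(y)\le(1+C\epsilon+\epsilon_n)\eta$. The quantity to be bounded equals $H_\eta(y)-\min H_\eta$, so (3) completes the proof. ∎

**Theorem 2:** For each given $\eta$ in the window, with high probability,

$$\|y(t)-\bar y\|\le\epsilon_n\|\bar y\|,\qquad \|w(t)-\bar w\|\le\epsilon_n\|\bar w\|.$$

**Proof:** Take $\theta=\delta/(10r)$. The function $\min\{z^-,n^\theta\}^r/\kappa$ has Lipschitz constant $O(n^{\delta/10})$ and normal mean $1+\epsilon_n$. By Lemma 4,

$$P(x)\ge(1-\epsilon_n)\|x\|^r\quad\text{for all almost null }x. \tag{5}$$

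The vector $\bar y$ is almost null, since $\|A\bar y\|\le2$ and $\|\bar y\|\ge n^{\delta/2}/2$. By Lemma 5 its normalized coordinates are not affected by the truncation at $n^\theta$. So $P(\bar y)=(1+\epsilon_n)\|\bar y\|^r$, and Lemma 6 applies with $\Pi=P$. ∎

Thus (3) holds for the path as well. In particular, for given points of the window, with high probability,

$$e(\tau)^Te(\tau+s)=\operatorname{sech}(\beta s/2)+\epsilon_n,\qquad \|e(\tau)\|_\infty\le\epsilon_n. \tag{6}$$

### The Newton Iterates

Let $r=2$, $\lambda^0=Q^{-1}q$ and $\mu_k=\rho^k\mu_0$. In Version 1 of [1], the iterate $\lambda^k$ is the minimizer of

$$\|q-Q\lambda\|^2+\mu_k^{-1}\sum_{i:\ \lambda^{k-1}_i<0}\lambda_i^2 .$$

We consider this sequence without a stopping test.

**Theorem 3:** Let $r=2$, and fix $\rho,\alpha\in(0,1)$. Let $\mu_0$ and $k\ge1$ be nonrandom, possibly depending on $n$, with $n^\alpha\le\mu_k\le n^{2-\alpha}$. Then $\|\lambda^k-\lambda(\mu_k)\|/\|\lambda(\mu_k)\|\to0$ in probability. Among the positive coordinates of $\lambda^k$, the proportion that are negative in $\lambda^{k+1}$ tends in probability to

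$$\frac1\pi\arccos\frac{2\rho^{1/4}}{1+\rho^{1/2}}. \tag{7}$$

**Proof:** Take $A=Q$, $\delta\le\alpha/3$ and $\eta=(2\mu_k)^{-1/2}$. Work on the events of Lemmas 4 and 5 for the values $\eta$, $4\eta$ and $\eta/\sqrt\rho$.

Let $l$ be $k-1$ or $k$. Then $\|q-Q\lambda^l\|^2\le2\eta$. This is trivial for $l=0$, and otherwise follows by comparison with $\bar y$. But $H_{4\eta}(\lambda^l)\ge3\eta$ by (3). So $\|\lambda^l\|^2\ge1/(16\eta)$, and $\lambda^l$ is almost null.

The next iterate solves a problem of the form in Lemma 6, with $\Pi(x)=2\sum_{\lambda_i^l<0}x_i^2$. We claim that $\Pi(x)\to1$ uniformly over almost null unit vectors $x$.

Given any sequence of such vectors, $(*)$ gives a subsequence along which the empirical law of $\sqrt n\,(x_i,\lambda_i^l/\|\lambda^l\|)$ tends to that of a centered normal pair $(U,V)$ with unit variances. The second moments converge, so the squares are uniformly integrable. Therefore $\Pi(x)\to2E[U^2;V<0]$. This equals 1, because $(U,V)$ and $(-U,-V)$ have the same law. The claim follows.

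By Lemma 6, $\lambda^k$ and $\lambda^{k+1}$ agree with the minimizers of $H_\eta$ and $H_{\eta/\sqrt\rho}$ up to relative error $o(1)$. Theorem 2 now gives the first assertion. By (3), the cosine of the angle between the two iterates tends to $2\rho^{1/4}/(1+\rho^{1/2})$. Formula (7) follows from $(*)$ and the quadrant probabilities of the bivariate normal law. ∎

### The Two Ends of the Path

From now on $A$ is $Q$ with column $j$ deleted. The vector $g=\sqrt n\,Q_{.j}$ is independent of $(A,q)$. By Lemma 1, $\lambda_j$ has the sign of

$$X(\tau)=g^Te(\tau).$$

The *grid* is the set of multiples of $\ell^{-6}$ in $|\tau|\le3C_0\ell$. We take $C_0$ large enough for this interval to contain the window.

**Lemma 7:** With probability tending to 1:

(a) $\Gamma\le n^3$;

(b) the length $L$ of the curve $e$ outside the window is at most $C\sqrt\delta\,\ell$;

(c) $\|e\|_\infty\le n^{-1/3}$ at every grid point outside the window.

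Moreover, $EL\le(C\sqrt\delta+o(1))\ell$.

**Proof:** By (A), $\Pr(\|w^0\|\le u)\le C\sqrt n\,u$. The same bound holds for the distance from a column of $A$ to the span of the other columns. The least of these distances is at most $\sqrt n\,s_{\min}$. Hence $\Pr(\Gamma>x)\le Cn^2/x$, which proves (a). We may also assume $\|w^0\|\ge n^{-1/2-\delta}$.

By Theorem 2, $\|w\|^2\sim\eta/2$ at both ends of the window. Since $\|w^0\|\le\|w\|\le2$, the total increase of $\omega$ outside the window is at most $3\delta\ell$. The bound $\|\dot e\|\le\sqrt{\dot\omega}$, the Cauchy–Schwarz inequality on $|\tau|\le3C_0\ell$, and Lemma 3 give (b). Lemma 3 also gives $EL^2=O(\ell^2)$, so the exceptional event contributes $o(\ell)$ to $EL$.

For (c), first let $t$ lie below the window, and put $\eta_0=n^{-1+\delta}$ and $R=R_{\eta_0}$. The minimum of $F_t$ increases with $t$, so $tP(y)\le C\eta_0$ by (4). By (1) and Hölder's inequality,

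$$\|A^Tw\|_1\le C\sqrt n\;t^{1/r}\,(tP(y))^{1-1/r}\le C\sqrt n\,\eta_0^{3/2}.$$

Write $w=\eta_0^2Rw+RA(A^Tw)$. By (C), the entries of $RA$ are at most 1 in absolute value. Row $i$ of $\eta_0^2R$ has squared norm at most $\eta_0^2R_{ii}\le2\eta_0$. Dividing by $\|w\|\ge\|w^0\|$ gives $\|e\|_\infty\le Cn^{-1/2+3\delta}$.

Now let $t$ be a grid point above the window. Let $y^{(i)}$ minimize $F_t$ with the $i$th squared residual omitted. Comparing the two minimizations gives $|w_i|\le|q_i-A_{i.}y^{(i)}|$.

Apply (1) and (5) to the matrix without row $i$. According as $y^{(i)}$ is almost null or not, its norm is at most $(8/t)^{1/r}$ or $4n^{\delta/3}$. Both are $O(n^\delta)$. The vector $y^{(i)}$ is independent of $A_{i.}$. So by (A) and a union bound over rows and grid points, $\|w\|_\infty\le n^{-1/2+2\delta}$. Since $\|w\|\ge n^{-\delta}$ here, (c) follows. ∎

### The Number of Sign Changes

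**Theorem 4:** In the model of this section, for every fixed $r\ge2$,

$$E\left|\frac{N_j}{\log n}-\frac1{2\pi}\right|\to0,\qquad\text{and hence}\qquad E\left|\frac{\sum_jN_j}{n\log n}-\frac1{2\pi}\right|\to0 .$$

**Proof:** Fix a small $s>0$ and cut the window into intervals of length $s$ in $\tau$. There are $(1-2\delta)\ell/(\beta s)+O(1)$ of them.

*Lower bound.* Condition on $(A,q)$ such that (6) holds at all the endpoints. Let $I_k$ indicate that $X$ has opposite signs at the two ends of the $k$th interval. By the central limit theorem for four values of $X$ at a time, the means and covariances of the $I_k$ differ uniformly by $o(1)$ from those obtained with $Y(\beta\tau)$ in place of $X(\tau)$.

The limiting mean is $\pi^{-1}\arccos\operatorname{sech}(\beta s/2)$, which is asymptotic to $\beta s/(2\pi)$ as $s\to0$. The limiting covariances tend to zero as $|k-l|\to\infty$. Apply Chebyshev's inequality, and take $s$ and $\delta$ small. For every $\epsilon>0$ we get

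$$\Pr\big(N_j\ge(1/(2\pi)-\epsilon)\ell\big)\to1. \tag{8}$$

*Upper bound.* We must exclude small oscillations that Theorem 2 does not detect. Let $p$ be the density of $g$, and put

$$\Lambda(e,v)=\int_{e^\perp}|x^Tv|\,p(x)\,dx .$$

By the area formula, the expected number of zeros of $X$ on an interval, given $(A,q)$, is $\int\Lambda(e,\dot e)\,d\tau$. The function $\Lambda(e,\cdot)$ is a seminorm, and it is computed from two-dimensional projections of $g$. By (A), $\Lambda(e,v)\le C\|v\|$. By (A) and the central limit theorem, $\Lambda(e,v)\le\|v\|/\pi+o(1)$ when $\|v\|\le1$ and $\|e\|_\infty,\|v\|_\infty\to0$.

Consider one interval $[\tau,\tau+s]$, and let $\Delta$ denote increments over it. By (6) and the Lipschitz bound on $e$, the supremum of $\|e\|_\infty$ on the interval tends to zero in probability. Split $\dot e$ into its average $\Delta e/s$ and the remainder. The Cauchy–Schwarz inequality gives

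$$\int\Lambda(e,\dot e)\le\frac{\|\Delta e\|}\pi+C\Big(s\int\|\dot e\|^2-\|\Delta e\|^2\Big)^{1/2}+o(1). \tag{9}$$

Here and below, limits in $n$ are in probability and uniform over the choice of interval. By (6),

$$\|\Delta e\|^2\to2-2\operatorname{sech}(\beta s/2)=\beta^2s^2/4+O(s^4).$$

Integrate (2), and use the Cauchy–Schwarz inequality and the monotonicity of $\|w\|$. With $t=e^\tau$ and $t'=e^{\tau+s}$,

$$s\int\|\dot e\|^2\le s\Delta\omega-(\Delta\omega)^2-\frac{2(r-1)}r\,\frac{t\|\Delta\zeta\|^2}{\|w(t')\|^2}. \tag{10}$$

Theorem 2 gives $\Delta\omega\to\beta s/2$. By (3) and $(*)$, the empirical law of $\sqrt{2\eta m}\,(y_i(t),y_i(t'))$ tends to the law of $(Z,Z_s)$, where

$$Z_s=e^{-\beta s/2}\big(Z\operatorname{sech}(\beta s/2)+Z'\tanh(\beta s/2)\big).$$

The integral of a nonnegative continuous function is lower semicontinuous under weak convergence. So the last term subtracted in (10) is at least

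$$\frac{4(r-1)}{r^2\kappa}\,e^{-\beta s}\,E\big[(Z_s^-)^{r/2}-(Z^-)^{r/2}\big]^2-o(1). \tag{11}$$

At $s=0$ the derivative of $Z_s$ is $\beta(Z'-Z)/2$. By Fatou's lemma, as $s\to0$ the expectation in (11) divided by $s^2$ has lower limit at least

$$\frac{r^2\beta^2}{16}\,E\big[|Z|^{r-2}(Z'-Z)^2;\,Z<0\big]=\frac{r^3\beta^2\kappa}{16(r-1)}.$$

Thus, letting first $n\to\infty$ and then $s\to0$, the right side of (10) is at most

$$\Big(\frac\beta2-\frac{\beta^2}4-\frac{r\beta^2}4\Big)s^2+o(s^2)=\frac{\beta^2s^2}4+o(s^2).$$

This matches $\|\Delta e\|^2$, so the square root in (9) is $o(s)$.

The left side of (9) never exceeds $Cs$, so we may take expectations. Each interval contributes at most $\beta s/(2\pi)+o(s)$ zeros in the limit. By Lemma 7, the two ends together contribute at most $(C\sqrt\delta+o(1))\ell$. Letting $s,\delta\to0$ gives $\limsup EN_j/\ell\le1/(2\pi)$. Together with (8), this proves convergence in mean. ∎

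### The Number of Persistent Coordinates

**Theorem 5:** In the model of this section, for every fixed $r\ge2$, the expected number of persistent coordinates is $n^{13/16+o(1)}$. So is the expected number of coordinates that are positive on the entire path.

**Proof:** A coordinate that is always positive is persistent. It therefore suffices to prove

$$\Pr(j\text{ is persistent})\le n^{-3/16+o(1)},\qquad \Pr(X>0\text{ everywhere})\ge n^{-3/16-o(1)}.$$

Put $b=\ell^{-3}$. We first show that

$$p_T(u)\asymp e^{-3T/16}\qquad(0\le T\le\ell,\ |u|\le10b). \tag{12}$$

The variable $U=\int_{-1}^{\ell}Y(x)\,dx$ has variance $O(\ell)$. Its covariance with $Y(x)$ is at least $1/2$ for $0\le x\le\ell$. Changing the measure by the density $\exp(2|u|U-2u^2\operatorname{Var}U)$ therefore raises $Y$ by at least $|u|$ on this interval. The density lies in $[1/2,2]$ outside an event of probability $O(e^{-c\ell^5})$ under either measure. So (12) follows from (D).

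Now condition on $(A,q)$. The events we consider require a process to lie above, or below, given levels on given ranges. Each of the following replacements, in either direction, changes the levels by at most $3b$ and the probability by $O(n^{-1/4})$.

1. *The continuum may be replaced by the grid.* On a grid cell the curve $e$ has length at most $\ell^{-6}$. By (A) and Jensen's inequality, the variation of $X$ on the cell exceeds $b$ with probability $O(e^{-c\ell^3})$. The same is true of $Y$. When $\Gamma\le n^3$, Lemma 3 covers the two unbounded cells.

2. *On the grid, $g$ may be replaced by $\gamma$.* This requires each vector $e$ involved to be within $\epsilon_n$ of a unit vector of maximum norm at most $n^{-1/3}$. Pass to those unit vectors, using (A). Smooth the indicator of each of the $K=O(\ell^7)$ constraints over a width $b$. Now exchange the entries of $g$ and $\gamma$ one at a time. Taylor's theorem bounds the total error by $CK^3b^{-3}n^{-1/3}$.

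3. *On the grid in the window, $\gamma^Te$ may be replaced by $Y(\log\eta)$.* By (6), the two covariance matrices differ in norm by $K\epsilon_n$. Their square roots differ by at most $(K\epsilon_n)^{1/2}$. This gives a coupling whose error exceeds $b$ with probability smaller than any power of $n$.

Inside the window, the hypotheses of these steps hold with probability $1-O(1/n)$, by Lemma 5 and Theorem 2. Outside the window, those of the first two steps are supplied by Lemma 7. Identify the window with $[0,T]$ in the variable $\log\eta$, where $T=(1-2\delta)\ell$.

*Upper bound.* If $j$ is persistent, there is an integer $x\in[-1,T]$ such that $X\le0$ on $[0,x]$ and $X>0$ on $[x+1,T]$. Either interval may be empty. After the replacements, this event becomes

$$-Y>-10b\ \text{ on }[0,x],\qquad Y>-10b\ \text{ on }[x+1,T].$$

The cross-covariances of these two processes are negative. By Slepian's inequality, the probability is at most the product of the two separate probabilities. By (12), that product is $O(e^{-3T/16})$. Summing over $x$ gives

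$$\Pr(j\text{ is persistent})\le C\ell\,\big(n^{-3(1-2\delta)/16}+n^{-1/4}\big).$$

*Lower bound.* Assume also the conclusions of Lemma 7. Cut the curve outside the window into at most $C\sqrt\delta\,\ell$ arcs of length at most $1/20$. On each arc, $\gamma^Te$ starts above 1 with probability greater than $0.15$. By Markov's inequality its variation exceeds $1/2$ with probability at most $0.1$. So it stays above $1/2$ with probability at least $0.05$.

By Lemma 2, all correlations of the process $\gamma^Te$ are positive. Slepian's inequality therefore bounds the joint probability below by the product of the probabilities for the arcs and for the window. With the replacements and (12),

$$\Pr(X>0\text{ everywhere}\mid A,q)\ge c\,n^{-3/16-C\sqrt\delta}-O(n^{-1/4}).$$

This holds on an event of probability tending to 1. Since $\delta$ is arbitrarily small, both estimates follow. ∎

## 4 Comparison with the Computational Results

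We have made no new experiments. Those of [1] used entries of $Q$ uniform on $[-20,20]$ and entries of $q$ uniform on $[-5,5]$, which fall within our model. For $r=2$ the recommended settings were $\mu_0=10^{-2}$ and $\rho=0.02$. In the normalization of Section 3 these give

$$\mu_k=\tfrac43\,n\cdot50^{-k}.$$

Theorem 3 therefore applies to every fixed $k\ge1$ as $n\to\infty$, and the proportion (7) is about $0.27$.

For the dimensions tested, $n\le1500$, we have $\mu_2\le0.8$. Those runs had left the range of Theorem 3 by their second step, so our results do not conflict with what was observed. They show that the observation does not extend to large dimensions. On the other hand, the first part of Theorem 3 confirms, in its range, the suggestion in [1] that one Newton step for $f_2$ lands close to the path.

Theorem 5 concerns expectations; we have not proved a matching lower bound in probability. We have also not treated the Newton iterates for $r>2$, or nonsimplicial cones.

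## 5 Acknowledgements

Several ideas are borrowed. The first half of Theorem 1 is the standard comparison argument for matrices with nonpositive off-diagonal entries. Column deletion is used for Lasso paths in [13], and together with Rice's formula in [17]. Counting zeros through the length of a spherical curve follows [8].

Lemma 4 is in the spirit of Dvoretzky's theorem and Gordon's escape theorem, and resembles the theorem of [2] on almost eigenvectors of random regular graphs. Lemma 5, on the linear ridge path, is a routine consequence of the local law, and we claim no novelty for it. The division into a Gaussian middle range and two end ranges in Theorem 5 follows [7]. The exponent $3/16$ for $Y$ is due to [9, 16].
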